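# The Exact Limit of Off-Manifold Robustness under an Ambient-Intrinsic Dimension Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Haldar, Xing and Song (2024) bound the size of the off-manifold perturbation that fools a maximum-margin two-layer ReLU network, in terms of the gap between the ambient and intrinsic dimensions. We determine how much of this vulnerability any learning algorithm can remove. In the Gaussian version of their data model, with a randomly oriented manifold, we find the largest attainable off-manifold robust radius in both $\ell_2$ and $\ell_\infty$, including the constant. Just below this radius, an explicit classifier has vanishing robust error. Just above it, no algorithm does better than a constant prediction. Up to an explicit sample size, the known dependence on the gap therefore holds for all learners, and the $\ell_\infty$ rate can be sharpened. Beyond that sample size, a spectral filter is more robust than the known $\ell_2$ rate allows. The lower bound uses a sign flip in a Lanczos basis to construct a second manifold that explains the same data equally well.

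## 1 Introduction

Suppose that data in $\mathbb R^D$ carry their signal in $d\ll D$ directions. A perturbation orthogonal to these directions is called *off-manifold*. It leaves the signal unchanged, so a classifier that knew the directions could ignore it, however large it is.

Trained networks do not ignore it. Haldar et al. (2024a) study $k$ clusters, each translated by a random vector with variance $\tau^2$ per coordinate. Write $g=D-d$ for the dimension gap. For balanced classes, they show that every KKT point of the margin problem for a two-layer ReLU network has off-manifold adversarial perturbations of size

$$
O\Big(\frac{d}{\sqrt{kg\tau^2}}\Big)\ \text{in }\ell_2,\qquad O\Big(\frac{d\sqrt{\ln g}}{g\tau}\Big)\ \text{in }\ell_\infty. \tag{1}
$$

They attribute this to the gap, and suggest that adversarial training should eliminate such attacks. Their proof, however, concerns one architecture and one implicit bias. It leaves open whether (1) extends to other learners, and how far the best learner could exceed it. We answer both questions.

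**Theorem 1.1 (Informal version of Theorems 4.1 and 4.2).** *The best off-manifold robust radii over all learning algorithms are*

$$
\epsilon_2^2=\frac{(d+g\tau^2)+d(1+s)}2,\qquad
\epsilon_\infty^2=\frac1g\max\Big\{(d+g\tau^2)\ln g,\ \frac\pi4\,d(1+s)\Big\}. \tag{2}
$$

*Here $s$ is the positive root of the quadratic equation (3), and measures how much the sample reveals about the manifold. At these radii the optimal robust error jumps from zero to the error of the best constant classifier.*

The theorem places no restriction on the ratio of sample size to dimension, or on the ratio of the intrinsic to the ambient variance.

## 2 Related Works

**Vulnerability of trained networks.** Vardi et al. (2022) and Frei et al. (2023) derive non-robustness from the KKT conditions. Li et al. (2025) derive it from the dynamics of gradient descent. Off-manifold attacks have been traced to initialization (Melamed et al., 2023), to margin maximization (Haldar et al., 2024a) and to ill-conditioning (Haldar et al., 2024b). Khoury and Hadfield-Menell (2018) compare particular learners in high codimension. These results about off-manifold attacks concern specified training rules, whereas our lower bound covers every rule.

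**Statistical limits of robustness.** The closest lower bounds for arbitrary learners are those of Schmidt et al. (2018), Bhagoji et al. (2019) and Dan et al. (2020) for Gaussian mixtures. From the first two we take the idea of placing a prior on the model and moving test points of opposite labels to a common location. Their perturbation sets are known norm balls. Our adversary is weaker, since it must stay exactly orthogonal to an unknown subspace, so their bounds do not apply to it.

**Rotation-equivariant learners.** Ng (2004), Li et al. (2021), Warmuth et al. (2024) and Ghosh et al. (2026) bound the clean performance of such learners by randomly rotating the problem. Corollary 4.3 uses the same device.

**Spiked covariance models.** Equation (3) is not new. It is the state-evolution equation for rank-one estimation with Gaussian priors (Rangan and Fletcher, 2012), with a term for side information. Without that term it gives the eigenvector overlap of Paul (2007). Our proofs use Gaussian bidiagonal models (Dumitriu and Edelman, 2002; Bloemendal and Virág, 2013), a bound on the progress of matrix-vector queries in the spirit of Simchowitz et al. (2018), and a cluster flip in the spirit of Swendsen and Wang (1987). To our knowledge, the resulting coupling and the radii (2) are new.

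## 3 Problem Setup

All limits are taken as $g\to\infty$, and the other parameters may depend on $g$. We write $a\sim b$ when $a/b\to1$, in probability if the quantities are random. The norm $\|\cdot\|$ is Euclidean.

### 3.1 Data

Let $M\in\mathbb R^{D\times d}$ have orthonormal columns. Write $\mathcal M$ for its column space, $P_o=MM^\top$ and $P=I-P_o$. Cluster $r\in[k]$ has intrinsic mean $\mu^{(r)}\in\mathbb R^d$ and label $y^{(r)}\in\{\pm1\}$. An observation from it is

$$
\tilde x=c^{(r)}+e,\qquad c^{(r)}=M\mu^{(r)}+\zeta^{(r)},\qquad e=M\xi+\omega .
$$

The translation $\zeta^{(r)}$ is drawn once per cluster from $N(0,\tau^2I_D)$. The vectors $\xi$ and $\omega$ are drawn for each observation from $N(0,\nu^2I_d)$ and $N(0,\sigma^2I_D)$. All draws are independent, with $\tau,\sigma>0$ and $\nu\ge0$. The training set $\mathcal S$ has $n/k$ observations from each cluster.

Unless stated otherwise, $M$ is uniformly (Haar) distributed. The sets $Q_+$ and $Q_-$ of positive and negative clusters are nonempty, and $p_*=\min\{|Q_+|,|Q_-|\}/k$.

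### 3.2 Data Interpretation

The sample contains two kinds of information about $\mathcal M$: the cluster centers lie near it, and the clusters are elongated along it. Define

$$
s_0=\frac d{g\tau^2},\qquad \lambda=\frac{\nu^2}{\sigma^2},\qquad \alpha=\frac ng,
$$

and let $s$ be the unique positive solution of

$$
s=s_0+\Phi(s),\qquad \Phi(x)=\frac{\alpha\lambda^2x}{1+(1+\lambda)x}. \tag{3}
$$

The term $s_0$ comes from the centers and $\Phi(s)$ from the elongation.

### 3.3 Learners

A learner is any measurable, possibly randomized, rule that turns $\mathcal S$ into a classifier $f:\mathbb R^D\to\{\pm1\}$. It may use the cluster index of each training point and all deterministic parameters of the model. It is not given $M$ or the translations. Its off-manifold robust error is

$$
\mathrm{Err}_p(\epsilon)=\Pr\big[\exists z\perp\mathcal M:\ \|z\|_p\le\epsilon,\ f(\tilde x+z)\ne y^{(r)}\big].
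$$

The probability is over $M$, the translations, $\mathcal S$, the learner, a uniform $r\in[k]$ and a fresh observation $\tilde x$ from cluster $r$. The better constant classifier has error $p_*$ at every radius.

A learner is *equivariant* if, for every orthogonal $U$, the classifier $x\mapsto f_{U\mathcal S}(Ux)$ has the same law as $f_{\mathcal S}$.

### 3.4 Assumptions

**Assumption 3.1.**

- (A1) $k$ is fixed, $\|\mu^{(r)}\|^2=d$, and $\langle\mu^{(r)},\mu^{(r')}\rangle=o(d)$ for $r\ne r'$.
- (A2) $d=o(g)$ and $n\to\infty$.
- (A3) $(\nu^2+\sigma^2)d=o(\min\{d,n\})$ and $\sigma^2g=o(d)$.
- (A4) $g\tau^2=O(d)$ and $\sigma^2=o(n\tau^2)$.

Condition (A3) makes the clusters small compared with their separation. The first part of (A4) is the scaling used by Haldar et al. (2024a). The second says that the translations dominate the ambient noise in an empirical cluster mean.

## 4 Main Results

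We first state what can be attained.

**Theorem 4.1.** *Under Assumption 3.1, for each $p\in\{2,\infty\}$ and fixed $\eta\in(0,1)$ there is a learner with*

$$\mathrm{Err}_p\big((1-\eta)\epsilon_p\big)\to0 .$$

The learner uses one linear test for each pair of opposite clusters. Its weight vector is the difference of the two empirical means, multiplied by a polynomial in the within-cluster scatter matrix. When $p=\infty$ and the first entry of the maximum in (2) is the larger, it tests a single coordinate instead.

Our main result is that no learner does better.

**Theorem 4.2.** *Under Assumption 3.1, for each $p\in\{2,\infty\}$ and fixed $\eta>0$, every learner has*

$$\mathrm{Err}_p\big((1+\eta)\epsilon_p\big)\ge p_*-o(1).$$

*Neither the attack nor the $o(1)$ term depends on the learner.*

For random $M$, the clusters are themselves close in $\ell_\infty$. The same coupling also treats padded data, $M=(I_d,0)^\top$, where they can be far apart. A restriction on the learner is then necessary, since it could otherwise discard the padding.

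**Corollary 4.3.** *Let $M=(I_d,0)^\top$ and suppose Assumption 3.1 holds. Within the class of equivariant learners, both theorems hold for $p=\infty$ with $\epsilon_\infty$ replaced by $\sqrt{\pi/(2g)}\,\epsilon_2$.*

**Rate comparison with Haldar et al. (2024a).** Suppose $s=O(s_0)$. This holds for every $n$ if $\nu=0$, and in general whenever $n\lambda^2/(1+\lambda)=O(d/\tau^2)$. Then

$$
\epsilon_2=\Theta\Big(\frac d{\sqrt{g\tau^2}}\Big),\qquad
\epsilon_\infty=\Theta\Big(\frac d{g\tau}+\sqrt{\frac{d\ln g}g}\Big).
$$

So the dependence of the $\ell_2$ rate in (1) on $d$, $g$ and $\tau$ extends to every learner, and is optimal in that generality. The $\ell_\infty$ rate extends too, and improves by a factor of order $\min\{\sqrt{\ln g},\sqrt{s_0}\}$.

Two features of (1) do not extend. The factor $k^{-1/2}$ is absent from (2), so it can be avoided by a different learner. Also, (1) does not depend on $n$, while Theorem 4.1 exceeds its $\ell_2$ rate by an unbounded factor once $s/s_0\to\infty$.

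The earlier theorem is stronger in one respect: it attacks every typical test point, and reverses the network output with a margin. For arbitrary learners, the constant classifier shows that the fraction $p_*$ cannot be raised.

## 5 Examples

**Thin clusters.** Take $d\to\infty$, $\nu^2=1/d$ and $\sigma^2=1/D$, with $1\le D\tau^2=O(d)$. These variances appear in the simulations and examples of Haldar et al. (2024a). Then $s\sim s_0+n/d$, and

$$
\epsilon_2^2\sim\frac{(d+g\tau^2)^2}{2g\tau^2}+\frac n2 .
$$

Additional data give no first-order gain until $n$ reaches the order $d^2/(g\tau^2)$. Well beyond that, the radius is $\sqrt{n/2}$.

**A transition in $\ell_\infty$.** Take also $\tau^2=d/D$. Then

$$\epsilon_\infty^2\sim g^{-1}\max\{2d\ln g,\ \pi n/4\}.$$

The first entry corresponds to half the $\ell_\infty$ distance between two centers, which is the optimal radius against an unrestricted adversary. Confining the adversary to off-manifold directions therefore costs it nothing until $n\sim(8/\pi)\,d\ln g$.

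**Thick clusters.** Take $\lambda=1$, $s_0=1$ and $n\sim5g/2$. Then $s\to2$ and $\epsilon_2^2\sim5d/2$. The unfiltered difference of means attains squared radius $2d$. Revealing the training deviations $\xi$ to the learner, a common step in lower bounds, would replace $\Phi(s)\to1$ by $\alpha\lambda\to5/2$ and miss the constant.

## 6 Discussion and Conclusion

In this model, the best off-manifold robustness is set by how accurately the sample locates the manifold. The results are asymptotic and use Gaussian noise and a fixed number of clusters. The matching learner uses the variances and the partition into clusters; for $k=2$ the labels supply that partition.

**Adversarial Training.** Haldar et al. (2024a) reason that training on balls around the data closes the dimension gap, and so should leave no off-manifold attacks. Such training supplies no new information about $\mathcal M$, and Theorem 4.2 applies to it in every norm.

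The attacks that remain can be imperceptible. Consider a fully connected network with Gaussian initialization, trained by gradient descent on Euclidean balls. It is equivariant, because rotating the data and the first-layer weights together commutes with every update. Take padded thin clusters with $\tau^2=d/D$ and means in $\{\pm1\}^d$. Opposite centers are at $\ell_\infty$ distance at least $2-o_P(1)$. By Corollary 4.3, changing only the padding coordinates, each by at most

$$(1+\eta)\sqrt{\frac{\pi(4d+n)}{4g}},$$

makes the network no better than a constant. This quantity tends to zero whenever $n=o(g)$.

# Appendix

## A Proof Sketch

1. A linear test with weight $w$ withstands off-manifold perturbations up to its margin divided by $\|Pw\|$. We choose a polynomial filter for which this ratio approaches $\epsilon_2$ (Theorem 4.1).

2. For the lower bound, we reveal all of $M$ except the direction $\theta$ that separates two clusters. In a Lanczos basis, the posterior couples only consecutive coordinates. Reversing all signs beyond a weak link, with a Metropolis acceptance rule, preserves the posterior exactly and produces a second manifold. We then find one point that is an off-manifold perturbation of a positive example for the first manifold, and of a negative example for the second. Any classifier must be wrong in one of the two cases (Theorem 4.2).

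## B Definitions and short hands

We write $\Pi_K$ for the orthogonal projection onto $K$. The abbreviation w.h.p. means with probability tending to one.

**The sample.** Let $\bar x^{(r)}=c^{(r)}+\bar e^{(r)}$ be the empirical cluster means, and put $N=n-k$. Fix an orthonormal basis of the vectors in $\mathbb R^n$ that sum to zero on each cluster. Multiplying the data matrix by this basis and dividing by $\sigma$ gives

$$X=\sqrt\lambda\,M\Xi+Z\in\mathbb R^{D\times N}.$$

Here $\Xi$ and $Z$ are independent standard Gaussian matrices, independent of $M$, the centers and the $\bar e^{(r)}$. The training set is a function of $X$ and the empirical means. The within-cluster scatter matrix is $\sigma^2XX^\top$. Given $M$, the columns of $X$ have covariance $\Sigma=I+\lambda P_o$.

**The fixed point.** By (A4), $s_0\ge c_0$ for a constant $c_0>0$. Put $s_1=\alpha\lambda^2/(1+\lambda)$. We use

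$$
\epsilon_2^2=\frac d2\Big(s+2+\frac1{s_0}\Big),\qquad s_0\le s\le s_0+s_1, \tag{4}
$$

$$
\Phi'(s)\le\frac1{1+c_0},\qquad (1+\lambda)\frac{\min\{n,g\}}g=O(s). \tag{5}
$$

The first part of (5) follows from $\Phi'(s)=\Phi(s)/[s(1+(1+\lambda)s)]$ and $\Phi(s)\le s$. The second is immediate for $\lambda\le1$. For $\lambda\ge1$ it follows from $s\ge\Phi(c_0)\ge\alpha\lambda c_0/(1+2c_0)$.

## C Proofs

### C.1 High probability statements

We use four standard facts.

- **(F1)** A nonzero random vector $v\in\mathbb R^D$ with rotation-invariant law has $\|v\|_\infty\sim\sqrt{2\ln D/D}\,\|v\|$.
- **(F2)** Let $H\subset\mathbb R^D$ be a random subspace with rotation-invariant law and dimension $o(D)$. W.h.p., $\|v\|_1=(1+o(1))\sqrt{2D/\pi}\,\|v\|$ uniformly over $v\in H$ (Figiel et al., 1977).
- **(F3)** If the $N$ columns of $X$ are independent $N(0,\Sigma)$ vectors in $\mathbb R^D$, then $\|XX^\top-N\Sigma\|=O_P\big(\|\Sigma\|(\sqrt{ND}+D)\big)$ (Vershynin, 2018, Theorem 4.7.1).
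- **(F4)** Suppose also that $\Sigma=I+\lambda vv^\top$ with $\|v\|=1$. There are orthonormal bases of $\mathbb R^D$ and $\mathbb R^N$, the first beginning with $v$, in which $X$ is lower bidiagonal. Its diagonal is $\sqrt{1+\lambda}\,\chi_N,\chi_{N-1},\dots$ and its subdiagonal is $\chi_{D-1},\chi_{D-2},\dots$, where these are independent chi variables (Bloemendal and Virág, 2013).

**Lemma C.1 (Flattening).** *Let $H$ be as in (F2), and fix a sequence $j_D=o(D)$. W.h.p., for every $u_*\in\mathbb R^D$ and every set $J$ of at most $j_D$ coordinates, there is a vector $u$ vanishing on $J$ such that*

$$\Pi_Hu=\Pi_Hu_*,\qquad \|u\|_\infty\le(1+o(1))\sqrt{\pi/(2D)}\,\|u_*\|.$$

*Proof.* Consider the compact convex set $\Pi_H\{u:\|u\|_\infty\le1,\ u_J=0\}$. Its support function at $v\in H$ is

$$\sum_{i\notin J}|v_i|\ge\|v\|_1-\sqrt{j_D}\,\|v\|\ge(1-o(1))\sqrt{2D/\pi}\,\|v\|.$$

It therefore contains the ball of $H$ with radius $(1-o(1))\sqrt{2D/\pi}$. ∎

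### C.2 Robust generalisation

Fix $M$ and clusters $r\in Q_+$, $r'\in Q_-$. Let $\hat h=(\bar x^{(r)}-\bar x^{(r')})/2$. Assumption 3.1 implies $\tau,\nu,\sigma\to0$, and gives $\|P_o\hat h\|^2\sim d/2$ and $\|P\hat h\|^2\sim g\tau^2/2$. Hence

$$h_0:=\frac{\hat h}{\|P_o\hat h\|}=\theta+(1+o_P(1))\,s_0^{-1/2}\phi,$$

where $\theta\in\mathcal M$ and $\phi\perp\mathcal M$ are unit vectors. The vector $h_0$ is independent of $X$.

**Lemma C.2 (Filter).** *Fix $\eta\in(0,1)$. Every subsequence has a further subsequence along which there are deterministic polynomials $\Psi$, not depending on $M$, such that $w=\Psi(XX^\top)h_0$ satisfies*

$$\langle w,h_0\rangle>(1-\eta)\sqrt{s+2+1/s_0}\;\|Pw\|\quad\text{w.h.p.}, \tag{6}$$

$$\|P_ow\|=O_P\big(1+\sqrt{d/n}\big)\,\langle w,h_0\rangle. \tag{7}$$

*Proof.* Pass to a subsequence on which $s_0/s$, $s_0$, $s$, $\lambda$ and $\beta:=\lambda\sqrt{N/g}$ converge in $[0,\infty]$.

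*Case 1: $s_0/s\to1$.* Take $w=h_0$. Then $\langle w,h_0\rangle^2/\|Pw\|^2\sim s_0+2+1/s_0$, and both claims follow.

In the remaining cases $s_0/s$ stays away from one, so (4) gives $s_1=\Omega(s)=\Omega(1)$. In Cases 2 and 3 we construct $h_1$ with

$$
\begin{aligned}
&\langle h_1,\theta\rangle\sim1, &&\|Ph_1\|^2\sim1/s_1,\\
&\langle h_1,\phi\rangle=o_P(s_1^{-1/2}), &&\|P_oh_1\|=O_P\big(1+\sqrt{d/n}\big).
\end{aligned}\tag{8}
$$

Given (8), take $w=(1+s_0)h_0+s_1h_1$. Both $\langle w,h_0\rangle$ and $\|Pw\|^2$ are then asymptotic to $(1+s_0)^2/s_0+s_1$. By (4) this is at least $s+2+1/s_0$, and (6) and (7) follow.

*Case 2: $\lambda\to\infty$.* Let $h_1=(XX^\top-NI)h_0/(N\lambda)$. Conditioning on $X^\top h_0$ gives the representation

$$XX^\top h_0=\big(N+O_P(\sqrt N)\big)\Sigma h_0+\chi_N\sqrt{h_0^\top\Sigma h_0}\;\Sigma^{1/2}G,$$

with $G$ a standard Gaussian vector independent of $h_0$. Since $(\Sigma-I)h_0=\lambda\theta$ and $h_0^\top\Sigma h_0\sim\lambda$,

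$$h_1=\theta+O_P(N^{-1/2})\frac{\Sigma h_0}\lambda+(1+o_P(1))\frac{\Sigma^{1/2}G}{\sqrt{N\lambda}}.$$

This yields (8), because $s_1\sim N\lambda/g$.

From now on $\lambda$ is bounded. Then $s_1=\Omega(1)$ forces $N=\Omega(g)$. Put $T=(XX^\top-NI)/\sqrt{Ng}$. By (F3), $\|T-\beta P_o\|=O_P(1)$.

*Case 3: $\beta\to\infty$.* Let $h_1=T^2h_0/\beta^2$. Expanding around $\beta P_o$ gives

$$P_oh_1=\theta+O_P(\beta^{-1}),\qquad Ph_1=\beta^{-1}PT\theta+O_P(\beta^{-2}).$$

The matrix $PX$ is independent of $X^\top\theta$. So $PT\theta$ has a uniform direction in $\mathcal M^\perp$, and $\|PT\theta\|^2\sim1+\lambda$. As $s_1\sim\beta^2/(1+\lambda)$, we obtain (8).

*Case 4: $\beta$ is bounded.* Now $\beta$, $s$ and $s_0$ have finite positive limits, and $\delta:=\sqrt{g/N}=\lambda/\beta$ converges. In limiting expressions we use the same letters for the limits.

We first remove the irrelevant spikes. For $v=\theta$ let $P'=P_o-\theta\theta^\top$, and for $v=\phi$ let $P'=P_o$. Put $\Lambda=(I+\lambda P')^{1/2}$, and define $T_v$ like $T$, with $\Lambda^{-1}X$ in place of $X$. Then

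$$T=\Lambda T_v\Lambda+\beta P',\qquad \|T_v\|=O_P(1).$$

The law of $T_v$ is invariant under rotations fixing $v$. Since $P'v=0$ and $P'$ has rank $o(D)$, we have $\|P'T_v^jv\|=o_P(1)$ for each fixed $j$. Induction on $j$ gives $T^jv=T_v^jv+o_P(1)$. In particular,

$$P_oT^j\phi=o_P(1),\qquad P_oT^j\theta=\langle\theta,T^j\theta\rangle\theta+o_P(1).$$

By (F4), $T_v$ is tridiagonal in a basis beginning with $v$. Its entries converge to those of a Jacobi operator $\mathcal J_v$ on $\ell^2(\mathbb N)$:

- $\mathcal J_\theta$ has diagonal $(\beta,\delta,\delta,\dots)$ and off-diagonal $(\sqrt{1+\lambda},1,1,\dots)$.
- $\mathcal J_\phi$ has diagonal $(0,\delta,\delta,\dots)$ and off-diagonal $(1,1,\dots)$.

For a fixed polynomial in $T$, the limits of $\langle w,h_0\rangle$, $\|Pw\|$ and $\|P_ow\|$ can therefore be computed with $\mathcal J=\mathcal J_\theta\oplus\mathcal J_\phi$. In this computation $\theta$ and $\phi$ are the first basis vectors of the two summands, and $P_o$ projects onto $\theta$.

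Set $\kappa=\beta/(1+(1+\lambda)s)$. Equation (3) gives

$$\kappa^2\big(1+(1+\lambda)s\big)=\beta\kappa=1-s_0/s, \tag{9}$$

so $0<\kappa<1$. Let $\gamma=\delta+\kappa+1/\kappa$, and define

$$a_\theta=\big(1,\sqrt{1+\lambda}\,\kappa,\sqrt{1+\lambda}\,\kappa^2,\dots\big),\qquad a_\phi=(1,\kappa,\kappa^2,\dots).$$

Direct multiplication, using $\lambda=\beta\delta$, gives

$$(\gamma-\mathcal J_\theta)a_\theta=(\delta+\kappa^{-1})(1-\beta\kappa)\,\theta,\qquad(\gamma-\mathcal J_\phi)a_\phi=(\delta+\kappa^{-1})\,\phi. \tag{10}$$

The point $\gamma$ lies outside the essential spectrum $[\delta-2,\delta+2]$. It is not an eigenvalue either. An eigenvector in either summand would be a multiple of the decaying solution $a_v$, which (10) excludes.

By (9) and (10), the vector $w_0=s\,a_\theta\oplus\sqrt{s_0}\,a_\phi$ is a multiple of $(\gamma-\mathcal J)^{-1}h_0$. It satisfies

$$\langle w_0,\theta\rangle=s,\qquad\langle w_0,\phi\rangle=\sqrt{s_0},\qquad\|Pw_0\|^2=\frac{(1+\lambda)s^2\kappa^2+s_0}{1-\kappa^2}=s,$$

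where the last equality is (9). Thus $w=w_0+h_0$ has

$$\langle w,h_0\rangle=\|Pw\|^2=s+2+1/s_0 .$$

Finally, approximate $x\mapsto(\gamma-x)^{-1}$ uniformly on the spectrum of $\mathcal J$ by a fixed polynomial. A sufficiently close approximation gives (6) and (7). ∎

**Proof of Theorem 4.1.** It suffices to show that the infimum of the error over learners tends to zero, so we may pass to subsequences. For each opposite pair, take $w$ from Lemma C.2 with $\eta/2$ in place of $\eta$, and set

$$A_{rr'}(x)=\Big\langle w,\ x-\frac{\bar x^{(r)}+\bar x^{(r')}}2\Big\rangle .$$

The learner can compute the sign of $A_{rr'}$, because $w$ is a positive multiple of $\Psi(XX^\top)\hat h$. Predict $+1$ exactly when some $r\in Q_+$ has $A_{rr'}(x)>0$ for all $r'\in Q_-$. This prediction is correct whenever every test involving the true cluster is correct. Since $k$ is fixed, it is enough to examine one test.

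For $\tilde x=c^{(r)}+e$ and $z\perp\mathcal M$,

$$A_{rr'}(\tilde x+z)=\langle w,\hat h\rangle+\langle w,e-\bar e^{(r)}\rangle+\langle Pw,z\rangle .$$

By (4) and (6), w.h.p. $\langle w,\hat h\rangle>(1-2\eta/3)\epsilon_2\|Pw\|$. By this bound, (7), (A3) and $\epsilon_2\ge\sqrt d$,

$$|\langle w,e-\bar e^{(r)}\rangle|\le\|P_ow\|\,O_P\big(\sqrt{(\nu^2+\sigma^2)d}\big)+\|Pw\|\,O_P(\sigma\sqrt g)=o_P(\langle w,\hat h\rangle).$$

So w.h.p. the test is correct for all $\|z\|\le(1-\eta)\epsilon_2$. Cluster $r'$ is symmetric. This proves the case $p=2$, for every $M$.

For $p=\infty$ and Haar $M$, the law of $Pw$ is rotation invariant. By (F2), $\|Pw\|_1\sim\sqrt{2g/\pi}\,\|Pw\|$. The same test therefore withstands

$$\|z\|_\infty\le(1-\eta)\sqrt{\frac\pi{2g}}\,\epsilon_2 .$$

Since $\epsilon_2^2\ge d(1+s)/2$, this covers the second entry of the maximum in (2).

When the first entry is larger, let $w$ be the signed coordinate vector with $\langle w,\hat h\rangle=\|\hat h\|_\infty$. By (F1) and (A3),

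$$\|\hat h\|_\infty^2\sim\frac{(d+g\tau^2)\ln g}g,\qquad\|e-\bar e^{(r)}\|_\infty^2=o_P\Big(\frac{d\ln g}g\Big).$$

As $|\langle w,z\rangle|\le\|z\|_\infty$, this test attains the first entry. ∎

### C.3 Existence of adversarial perturbations

Fix $r\in Q_+$ and $r'\in Q_-$. Generate two test points from the same fresh noise vector $e$:

$$\tilde x_+=c^{(r)}+e,\qquad\tilde x_-=c^{(r')}+e.$$

Each has the correct joint law with $(M,\mathcal S)$. In this subsection, define

$$h=\frac{c^{(r)}-c^{(r')}}2,\qquad\rho=\|P_oh\|,\qquad\theta=\frac{P_oh}\rho .$$

Then $\rho^2\sim d/2$ and $\|h\|^2\sim(d+g\tau^2)/2$.

**Lemma C.3 (Second manifold).** *Fix $\eta>0$. On an extension of the probability space there is a random subspace $K\subset\mathbb R^D$, with reflection $R=2\Pi_K-I$, such that:*

1. *$K$ contains $h$ and $\mathcal M\cap\theta^\perp$, and the joint law of $(M,h,K)$ is rotation invariant.*
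2. *$(RM,\mathcal S,\tilde x_+,\tilde x_-)$ has exactly the same law as $(M,\mathcal S,\tilde x_+,\tilde x_-)$.*
3. *W.h.p., $\dim K=o(D)$ and $\operatorname{dist}(\theta,K)^{-2}\le(1+\eta)(1+s)$.*

*Proof.*

**Step 1: reveal all but one direction.** Fix a small constant $\varepsilon>0$. Draw an auxiliary vector $b_*=\sqrt{\varepsilon sg}\,\theta+G_*$, where $G_*$ is a fresh standard Gaussian vector in $\mathcal M^\perp$. Let $F$ be the span of $\mathcal M\cap\theta^\perp$, all $c^{(q)}$ and $\bar e^{(q)}$, and the vectors $e$ and $b_*$.

Modulo $\mathcal M\cap\theta^\perp$, these $2k+2$ vectors can be rescaled to the form $b_j\theta+G_j$, with $G_j$ independent standard Gaussian vectors in $\mathcal M^\perp$. Let $\Gamma$ be the Gram matrix of the $G_j$. Then $\Gamma/g\to I$ in probability, and least squares gives

$$\operatorname{dist}(\theta,F)^{-2}=1+b^\top\Gamma^{-1}b .$$

By (A1), the centers contribute $(1+o_P(1))d/\tau^2$ to $\|b\|^2$. The vector $b_*$ contributes $\varepsilon sg$. The noise vectors contribute $O_P(1+\lambda)$, which is $o_P(sg)$ by (5). Hence

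$$\operatorname{dist}(\theta,F)^{-2}\sim1+s_0+\varepsilon s. \tag{11}$$

Put $a=M^\top\theta$, $M_-=M-\theta a^\top$ and $t=\Xi^\top a$. Then

$$X=\sqrt\lambda\,M_-\Xi+Y,\qquad Y=\sqrt\lambda\,\theta t^\top+Z .$$

Let $\mathcal G$ be generated by $a$, $M_-$, $M_-\Xi$, the $2k+2$ vectors above, and $\Pi_F\theta$. The training set and both test points are functions of $(\mathcal G,Y)$.

The joint law is rotation invariant, and every orthogonal map fixing $F$ pointwise fixes all the variables generating $\mathcal G$. So, given $\mathcal G$, the vector $\theta-\Pi_F\theta$ is uniform on a sphere in $F^\perp$. Independently, $t$ and $Z$ are standard Gaussian.

Call this conditional law of $\psi=(\theta,t)$ the prior. Given also $Y$, the density of $\psi$ with respect to the prior is proportional to

$$\exp\big(\mathcal H(\psi)-\lambda\|t\|^2/2\big),\qquad\mathcal H(\psi)=\sqrt\lambda\,\theta^\top Yt. \tag{12}$$

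**Step 2: an exact symmetry of the posterior.** Let $n_*=\min\{N,g\}$, and choose an even integer $L\sim n_*/\sqrt{\ln n_*}$. On $\mathbb R^D\oplus\mathbb R^N$ define

$$\mathcal Y=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix},\qquad v_1=\frac{\Pi_F\theta}{\|\Pi_F\theta\|}.$$

For $i=1,\dots,L$, define

$$K_i=F+\operatorname{span}(v_1,\dots,v_i),\qquad B_iv_{i+1}=\Pi_{K_i^\perp}\mathcal Yv_i,$$

where $\|v_{i+1}\|=1$ and $B_i>0$ almost surely. These objects are functions of $(\mathcal G,Y)$. The odd-indexed vectors lie in $\mathbb R^D$ and the even-indexed ones in $\mathbb R^N$.

The reflection $R_i=2\Pi_{K_i}-I$ acts separately on the two summands and fixes $F$. It therefore preserves the prior and $\|t\|$.

Write $x_i=\langle\psi,v_i\rangle$. We have $\Pi_{K_i}\psi=\sum_{j\le i}x_jv_j$, and $\mathcal Yv_j\in K_i$ for $j<i$. So only one term of $\mathcal H=\frac{\sqrt\lambda}2\psi^\top\mathcal Y\psi$ connects $K_i$ with $K_i^\perp$:

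$$\mathcal H(\psi)-\mathcal H(R_i\psi)=2E_i,\qquad E_i=\sqrt\lambda\,B_ix_ix_{i+1}.$$

Using independent coins, accept each $i\le L$ with probability $p_i=\min\{1,e^{-2E_i}\}$. If $i$ is the first accepted index, set $\psi'=R_i\psi$ and $K=K_i\cap\mathbb R^D$. If none is accepted, set $\psi'=\psi$ and $K=\mathbb R^D$.

The map $R_i$ preserves $E_j$ for $j<i$ and negates $E_i$. It therefore preserves

$$e^{\mathcal H(\psi)}\,p_i\prod_{j<i}(1-p_j).$$

By (12), the posterior measure restricted to the event that $i$ is first accepted is $R_i$-invariant. Summing over $i$ and the event of no acceptance, $\psi'$ and $\psi$ have the same law given $(\mathcal G,Y)$.

Since $RM=M_-+(R\theta)a^\top$, this proves claim 2. Claim 1 holds because $F\subset K$ and the construction commutes with rotations.

**Step 3: the Lanczos vectors capture little of $\theta$.** For odd $i$ let $l_i=\operatorname{dist}(\theta,K_i)$, and for even $i$ let $l_i=\operatorname{dist}(t,K_i)$. Put $l_0=\|t\|$ and $K_{L+1}=K_L+\mathbb Rv_{L+1}$.

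Condition on $\mathcal G$, $\psi$ and the first $i-1$ iterations. The vector $B_iv_{i+1}$ is the sum of two terms. The first is $\sqrt\lambda\,x_i$ times the remaining part of $t$ (for odd $i$) or of $\theta$ (for even $i$), and that part has length $l_{i-1}$. The second is a standard Gaussian vector in the corresponding summand of $K_i^\perp$.

This Gaussian vector is independent of the past. Indeed, iteration $i$ reads $Z$ on pairs consisting of $v_i$ and a vector orthogonal to $K_i$. Every pair read earlier contains some $v_j$ with $j<i$, so the old and new linear functionals of $Z$ are orthogonal.

Split the Gaussian vector along and across the signal direction. This gives independent standard normal variables $\gamma_i$ and chi-squared variables $W_i$. The variable $W_i$ has $N-O(L)$ degrees of freedom for odd $i$, and $g-O(L)$ for even $i$. With $m_i=\sqrt\lambda\,x_il_{i-1}+\gamma_i$, we have

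$$B_i^2=m_i^2+W_i,\qquad x_{i+1}=\frac{l_{i-1}m_i}{B_i},\qquad l_{i+1}^2=l_{i-1}^2-x_{i+1}^2 .$$

It follows that

$$E_i=m_i(m_i-\gamma_i),\qquad\frac{l_{i-1}^2}{l_{i+1}^2}=1+\frac{m_i^2}{W_i}, \tag{13}$$

$$l_{i+1}^{-2}-l_{i-1}^{-2}=\frac{\big(\sqrt\lambda\,x_i+\gamma_i/l_{i-1}\big)^2}{W_i}. \tag{14}$$

By chi-squared tail bounds and a union bound, the following hold together w.h.p.:

- (11) holds and $l_0^2=(1+o(1))N$.
- $W_i=(1+o(1))N$ uniformly over odd $i$, and $W_i=(1+o(1))g$ uniformly over even $i$.
- $\sum_{i\le L}\gamma_i^2\le2L$.

We work on this event. Define

$$\hat s=l_{L+1}^{-2}-1,\qquad \hat q=\frac{\hat s}{1+\hat s}=\sum_{\text{odd }i\le L+1}x_i^2,\qquad V=\frac{l_0^2}{l_L^2}-1 .$$

When summing (14), we use $(A+B)^2\le(1+\iota)A^2+(1+1/\iota)B^2$ with $\iota=\sqrt{L/n_*}$. Note that $\iota\to0$ and $L/\iota=o(n_*)$. Summing over odd $i$ and multiplying by $l_0^2$ gives

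$$V\le(1+o(1))\lambda\hat q+o(n_*/N)(1+V). \tag{15}$$

Consequently,

$$\sum_{\text{even }i\le L}x_i^2=l_0^2\,\frac V{1+V}\le(1+o(1))N\frac{\lambda\hat q}{1+\lambda\hat q}+o(n_*). \tag{16}$$

For $V\le\lambda\hat q$ this follows from monotonicity. For $V>\lambda\hat q$ it follows by dividing (15) by $1+V$.

Next sum (14) over even $i$:

$$l_{L+1}^{-2}-l_1^{-2}\le(1+o(1))\frac\lambda g\sum_{\text{even }i\le L}x_i^2+o\big(l_{L+1}^{-2}\big).$$

Insert (11) and (16). We have $\alpha\lambda^2\hat q/(1+\lambda\hat q)=\Phi(\hat s)$, and $\lambda n_*/g=O(s)$ by (5). Therefore

$$\hat s\le(1+o(1))\big(s_0+\varepsilon s+\Phi(\hat s)\big)+o(s+\hat s).$$

If $\hat s\ge s$, concavity and (5) give $\Phi(\hat s)\le\Phi(s)+(\hat s-s)/(1+c_0)$. Then, by (3),

$$\frac{c_0}{1+c_0}(\hat s-s)\le\varepsilon s+o(\hat s).$$

In either case, for large $g$,

$$\hat s\le\big(1+(2+1/c_0)\varepsilon\big)s. \tag{17}$$

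**Step 4: some index is accepted.** Below, $C$ denotes constants that depend only on $\varepsilon$ and $c_0$. By (11), (13) and (17),

$$\prod_{\text{even }i\le L}\Big(1+\frac{m_i^2}{W_i}\Big)=\frac{l_1^2}{l_{L+1}^2}\le C.$$

This bound is the reason for including $b_*$ in $F$.

By (11), $x_1^2=1-l_1^2$ is bounded away from zero. Since $m_1^2\ge\lambda x_1^2l_0^2/2-\gamma_1^2$, we get $1+m_1^2/W_1\ge(1+\lambda)/C$. Also $1+V\le2(1+\lambda)$ by (15). Hence

$$\prod_{\text{odd }3\le i\le L}\Big(1+\frac{m_i^2}{W_i}\Big)=\frac{1+V}{1+m_1^2/W_1}\le C.$$

Use the first product if $g\le N$ and the second if $N<g$. This gives at least $L/2-1$ indices over which $\sum m_i^2\le Cn_*$. Since $|E_i|\le2m_i^2+\gamma_i^2$, also $\sum|E_i|\le Cn_*$ over these indices.

At least $L/5$ of them therefore satisfy $|E_i|\le C\sqrt{\ln n_*}$. The conditional probability that none is accepted is at most

$$\exp\Big(-\frac L5\,e^{-2C\sqrt{\ln n_*}}\Big)\to0 .$$

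When an index is accepted, $\dim K\le d+2k+2+L=o(D)$ and $\operatorname{dist}(\theta,K)\ge l_{L+1}$. Claim 3 now follows from (17) by taking $\varepsilon$ small. ∎

**Proof of Theorem 4.2.** Apply Lemma C.3 with $\eta/2$ in place of $\eta$, and work on the event in claim 3. Put

$$\vartheta=\theta-\Pi_K\theta,\qquad u_*=\frac{\rho\,\vartheta}{\|\vartheta\|^2}.$$

The vector $u_*$ is orthogonal to $\mathcal M\cap\theta^\perp$ and has $\langle u_*,\theta\rangle=\rho$. Thus $P_ou_*=P_oh$. Also $Ru_*=-u_*$ and $Rh=h$. So $u=u_*$ satisfies

$$u-h\perp\mathcal M,\qquad u+h\perp R\mathcal M. \tag{18}$$

Moreover,

$$\|u_*\|^2\le(1+\eta/2+o_P(1))\,\frac{d(1+s)}2 . \tag{19}$$

*The $\ell_2$ attack.* Take $u=u_*$. Since $u_*\perp h$, we have $\|u\pm h\|^2=\|u_*\|^2+\|h\|^2$. By (19), this is at most $(1+\eta)^2\epsilon_2^2$ w.h.p.

*The $\ell_\infty$ attack.* Let $H=\mathcal M+R\mathcal M$. It has dimension at most $d+1$ and a rotation-invariant law. Let $J=\{i:|h_i|>\eta\epsilon_\infty/2\}$. Then w.h.p.

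$$|J|\le\frac{4\|h\|^2}{\eta^2\epsilon_\infty^2}=O\Big(\frac g{\ln g}\Big).$$

Lemma C.1 and (19) give a vector $u$ that vanishes on $J$, with $\Pi_Hu=\Pi_Hu_*$ and $\|u\|_\infty\le(1+\eta/2)\epsilon_\infty$. Condition (18) depends only on $\Pi_Hu$, so it still holds.

Outside $J$, we have $|u_i\pm h_i|\le(1+\eta)\epsilon_\infty$. On $J$, (F1) gives $|u_i\pm h_i|\le\|h\|_\infty\le(1+o_P(1))\epsilon_\infty$.

*Conclusion.* For either norm, w.h.p. we have found $u$ satisfying (18) with $\|u\pm h\|_p\le(1+\eta)\epsilon_p$. Consider the point

$$x_*=\tilde x_++(u-h)=\tilde x_-+(u+h).$$

If $f(x_*)=-1$, then $\tilde x_+$ has a successful attack orthogonal to $\mathcal M$. If $f(x_*)=+1$, then $\tilde x_-$ has a successful attack orthogonal to $R\mathcal M$.

The classifier depends only on $\mathcal S$ and independent randomness. By claim 2, the probability that $\tilde x_-$ can be attacked orthogonally to $R\mathcal M$ equals the robust error on cluster $r'$. Hence the robust errors on clusters $r$ and $r'$ sum to at least $1-o(1)$.

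Apply this to $p_*k$ disjoint opposite pairs and divide by $k$. The construction of $x_*$ did not involve the learner. ∎

**Proof of Corollary 4.3.** The filter learner is equivariant, and its $\ell_2$ analysis holds for every $M$. For padded data, $Pw$ has a uniform direction in the last $g$ coordinates. So $\|Pw\|_1\sim\sqrt{2g/\pi}\,\|Pw\|$, which shows that the stated radius is attained.

For the lower bound, return to Haar $M$ and Lemma C.3. Complete $M$ to an orthogonal matrix $U=(M,M_\perp)$, choosing $M_\perp$ uniformly given everything else. By equivariance, the error on padded data equals the error in this model when attacks are measured by $\|U^\top z\|_\infty$. By claim 2, $(RU,\mathcal S,\tilde x_\pm)$ has the same law as $(U,\mathcal S,\tilde x_\pm)$.

The vector $z_*=h-u_*$ is orthogonal to $\mathcal M$ and has $\Pi_Kz_*=h$. By (19), $\|z_*\|\le(1+\eta/2)\epsilon_2$ w.h.p.

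For $z\perp\mathcal M$, the projection $\Pi_Kz$ is determined by the projection of $z$ onto $PK$. In the coordinates $M_\perp$, the space $PK$ is a rotation-invariant random subspace of $\mathbb R^g$ of dimension $o(g)$. Lemma C.1 in $\mathbb R^g$ therefore gives $z\perp\mathcal M$ with

$$\Pi_Kz=h,\qquad\|U^\top z\|_\infty\le(1+\eta)\sqrt{\pi/(2g)}\,\epsilon_2 .$$

Now $z+Rz=2h$, so $\tilde x_+-z=\tilde x_-+Rz$. The perturbation $Rz$ is orthogonal to $R\mathcal M$, and $\|(RU)^\top Rz\|_\infty=\|U^\top z\|_\infty$. The concluding argument in the proof of Theorem 4.2 applies unchanged. ∎
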